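# Rényi Entropy Determines the Minimax Rate of Distributed Regression, and Minimum Error Entropy Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning theory of distributed minimum error entropy (MEE) algorithms shows that they match least squares when the bandwidth tends to infinity. This paper determines what entropy can achieve beyond that. Each of $m$ machines holds $n\ge2$ examples corrupted by its own unknown noise law, which need not have a density or any moment. We classify noise laws only by the way their quadratic Rényi entropy changes with the bandwidth. The resulting scale runs from atomic and fractal laws to smooth densities. For every class on this scale and all $m$ and $n$, we find the minimax rate of Hölder regression up to logarithmic factors. One distributed MEE algorithm attains all of these rates without knowing the class. For singular noise, distributing the data is free exactly above a birthday threshold on $n$. Unlabeled data never improve the rate, and in every class except the smoothest, one-shot averaging loses a power of $m$.

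**Keywords:** information theoretical learning; MEE algorithm; distributed method; Rényi entropy; singular noise; minimax rate; unlabeled data

## 1. Introduction

The minimum error entropy principle fits a model by making the entropy of its errors small [1,2]. Its motivation is that entropy depends on the whole error distribution, so it should extract information that the variance misses. We study how much such information there is, whether MEE extracts it, and how much survives when the data are distributed.

Let $G$ be an even probability density on $\mathbb R$, called the window, and put $G_h(z)=h^{-1}G(z/h)$ for a bandwidth $h>0$. The *information potential* of a probability measure $P$ is
$$V_P(h)=\mathbb E\,G_h(\varepsilon-\varepsilon'),\qquad \varepsilon,\varepsilon'\ \text{independent with law }P,$$
and $-\log V_P(h)$ is its quadratic Rényi entropy at bandwidth $h$. Given examples from the model $y=g_\rho(x)+\varepsilon$, MEE looks for a function $g$ whose errors $e_i=y_i-g(x_i)$ make the average of $G_h(e_i-e_j)$ over pairs large. The criterion ignores additive constants. We therefore write $f_g(x,x')=g(x)-g(x')$ and take $f_\rho=f_{g_\rho}$ as the target.

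Wang and Hu [3] combined kernel gradient descent for MEE with divide-and-conquer averaging [4] and with the use of unlabeled data proposed in [5]. They obtained the optimal least squares rate and showed that unlabeled data enlarge the admissible number of machines. Related results are in [6–8] and, for pointwise robust losses, in [9]. These analyses let $h\to\infty$, which turns the loss into a perturbation of least squares. Consistency for $h\to0$ is studied in [10]. None of these works gives a rate faster than that of least squares.

Faster rates are known in statistics for irregular error densities [11], including in regression with a density that is known or selected from a given family [12]. With finite Fisher information, not knowing the density costs nothing asymptotically [13]. Finite-sample adaptation to unknown noise has recently been studied for location and linear models [14–17]. For example, the two-point testing rate is nearly attainable for symmetric log-concave mixtures, but not for all symmetric unimodal laws [15]. These results concern centralized data and do not cover singular noise in nonparametric regression. Pair collisions are a standard tool for estimating Rényi entropy [18], and the variance caused by omitting cross-machine pairs from a U-statistic is analyzed in [19].

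This paper makes three contributions. First, we find the minimax rate over classes of noise laws defined by Rényi entropy alone, for every number of machines. Second, we attain it with a single polynomial-time MEE algorithm that compares errors only within machines. Third, we show that once the noise permits a rate faster than that of least squares, no one-shot averaging method preserves the rate with polynomially many machines, however many unlabeled inputs it has.

Table 1 collects the main notation.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $m,\ n,\ N=mn$ | number of machines, local sample size, total sample size |
| $\ell$ | $\log N$ |
| $\alpha,\ d,\ \gamma=d/\alpha$ | smoothness of $g_\rho$, input dimension, their ratio |
| $\varphi_P,\ V_P$ | characteristic function and information potential of $P$ |
| $s,\ \mathcal P_s(L)$ | entropy index and the corresponding class of noise laws |
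| $\Vert\cdot\Vert_{L^2}$ | norm of $L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$ |
| $H^2(p,q)$ | squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ |
| $\mathcal H_v(p)$ | $H^2(p,p(\cdot-v))$ |
| $\lesssim,\ \asymp$ | inequality and equality up to constant factors |

## 2. Algorithms and Main Results

Let $\mathcal X=[0,1]^d$, and let the input law $\rho_{\mathcal X}$ have a density with values in $[\Lambda^{-1},\Lambda]$. We assume that $g_\rho$ lies in the Hölder ball of order $\alpha>0$ and radius $R\ge1$. That is, its derivatives of order less than $\alpha$ are bounded by $R$, and those of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $R$. Machine $l$ holds $n\ge2$ examples
$$y=g_\rho(x)+\varepsilon,\qquad x\sim\rho_{\mathcal X},\quad \varepsilon\sim P_l .$$
All inputs and errors are independent. The laws $P_1,\dots,P_m$ are unknown and may differ.

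We use the window $G(z)=\frac{3}{8\pi}\big(\frac{\sin(z/4)}{z/4}\big)^4$. Its Fourier transform is
$$\mathcal G(\omega)=\begin{cases}1-6\omega^2+6|\omega|^3,&|\omega|\le\frac12,\\ 2(1-|\omega|)^3,&\frac12\le|\omega|\le1,\\ 0,&|\omega|\ge1.\end{cases}$$
For $-\frac12\le s\le1$, let $\mathcal P_s(L)$ be the set of all probability measures $P$ on $\mathbb R$ such that
$$L^{-1}h^{2s}\le V_P(h)-V_P(2h)\le Lh^{2s},\qquad 0<h\le1. \tag{1}$$
We call $s$ the *entropy index*. Our only condition on the noise laws is $P_1,\dots,P_m\in\mathcal P_s(L)$.

**Remark 1.** For $s<0$, condition (1) is equivalent to $\mathbb P(|\varepsilon-\varepsilon'|\le h)\asymp h^{1+2s}$; see the proof of Corollary 1. In other words, the noise has correlation dimension $1+2s$. In particular, every law with an atom has index $-\frac12$. Formulas (7) and (8) below show that the gamma law with shape $\nu\in(0,\frac32)$ has index $\nu-\frac12$, and that the uniform law has index $\frac12$. They also show that densities with a square integrable derivative, such as the Gaussian and Cauchy densities, have index $1$.

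The rates depend on $s$ through
$$a=\max\{s+\tfrac12,\,2s\},\qquad b=\max\{1+2s,\,1+4s\},\qquad \theta=\begin{cases}1,&s\le\frac14,\\ \frac{2-a}{b-a},&s>\frac14.\end{cases}$$
Writing $b\wedge2=\min\{b,2\}$, define
$$\tau_1=N^{-\frac1{\gamma+a}},\qquad \tau_2=(Nn^\theta)^{-\frac1{\gamma+(b\wedge2)}},\qquad \tau=\max\{\tau_1,\tau_2\}. \tag{2}$$

We now describe the algorithm. It uses a large constant $C_0$ that depends only on $\alpha,d,R,\Lambda$. Shrinking the bandwidth during training goes back to the kernel annealing heuristic of [2].

**Batches.** Let $r$ be the smallest odd integer above $8(1+2/\gamma)\ell$, and put
$$M=r\big(2\lceil\log_2(RN^{1/\gamma})\rceil+1\big),\qquad k=\max\{1,\lfloor n/(2M)\rfloor\}.$$
Each machine cuts its sample into groups of $2k$ examples. The groups are dealt into $M$ batches of $B$ groups each, with $B$ as large as possible, and leftovers are discarded. For large $N$,
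$$M\lesssim\ell^2,\qquad k\ge\frac n{4M},\qquad Bk\ge\frac N{8M}. \tag{3}$$
For a given batch, $\langle\cdot\rangle$ denotes the average over the $Bk^2$ pairs $(i,j)$ with $i$ in the first half and $j$ in the second half of the same group.

**A descent run.** The input is an accuracy $\delta\in[N^{-1/\gamma},1)$ and a sequence of bandwidths $h_t$. Put
$$\delta_t=2^{-t}R,\qquad T=\lceil\log_2(R/\delta)\rceil,\qquad J=\lceil C_0\delta^{-1/\alpha}\rceil.$$
Divide $\mathcal X$ into cubes $Q$ of side $1/J$. Let the vector $w_Q$ list a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform probability measure on $Q$ and extended by zero outside $Q$.

Start from $g_0=0$. In round $t=0,\dots,T-1$, take $r$ unused batches. With $e_i=y_i-g_t(x_i)$ and $h=h_t$, compute on each of them
$$\begin{aligned}\hat A&=-h^2\langle G_h''(e_i-e_j)\rangle,\qquad \hat\Gamma_Q=J^d\langle w_Q(x_i)w_Q(x_i)^\top\rangle,\\ \hat U_Q&=-\tfrac12h^2J^d\big\langle G_h'(e_i-e_j)\,(w_Q(x_i)-w_Q(x_j))\big\rangle .\end{aligned}$$
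Then set
$$g_{t+1}=g_t+\sum_Qw_Q^\top\,\mathrm{med}\big(\hat A^{-1}\hat\Gamma_Q^{-1}\hat U_Q\big). \tag{4}$$
The median is taken coordinatewise over the $r$ batches, and an undefined inverse is replaced by zero. Up to a positive factor, $\hat U_Q$ is the gradient of the empirical information potential. Thus (4) is a preconditioned gradient step for MEE.

**The full algorithm** has three steps.

1. Make a descent run with $\delta=N^{-1/(\gamma+3)}$ and the constant bandwidth $h_t=C_0R$.
2. With the errors of its output, compute $\hat A$ at $h^\circ=N^{-1/(\gamma+6)}$ on $r$ unused batches. Let $\hat s$ be the point of $[-\frac12,1]$ nearest to $\log(\mathrm{med}\,\hat A)/(2\log h^\circ)$. If the median is not positive, put $\hat s=1$.
3. Compute $\hat a,\hat b,\hat\theta,\hat\tau$ from $\hat s$. Make a new descent run with $\delta=\hat\tau\,\ell^{6/(\gamma+\hat a)}$ and $h_t=\max\{C_0\delta_t,h_*\}$, where $h_*=n^{-1/(\hat b-\hat a)}$ if $\hat s>\frac14$ and $h_*=0$ otherwise.

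The output $\hat f$ is $f_{g_T}$ from the last run, truncated to $[-2R,2R]$. All the statistics are sums of local terms. The algorithm uses $O(\log N)$ communication rounds, at most $Nn$ pairs, and no unlabeled data.

**Theorem 1.** (**Main Result**) *Let $-\frac12\le s\le1$, $m\ge1$, $n\ge2$, and let $N=mn$ be sufficiently large.*

*(i) For all $g_\rho$ and $\rho_{\mathcal X}$ as above and all $P_1,\dots,P_m\in\mathcal P_s(L)$, the algorithm satisfies*
$$\big(\mathbb E\|\hat f-f_\rho\|_\infty^2\big)^{1/2}\le C\,\tau\,(\log N)^{\frac6{\gamma+a}}, \tag{5}$$
*where $C$ depends only on $\alpha,d,R,\Lambda,L$.*

*(ii) Let $\rho_{\mathcal X}$ be uniform and let $L$ exceed a constant $L_0(s)$. Every estimator $\tilde f$, even one that sees all raw data and knows $s$ and $\rho_{\mathcal X}$, satisfies*
$$\sup_{g_\rho,\ P_1,\dots,P_m\in\mathcal P_s(L)}\big(\mathbb E\|\tilde f-f_\rho\|_{L^2}^2\big)^{1/2}\ge c\max\{\tau_1,\tau_2\}, \tag{6}$$
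*where $c>0$ does not depend on $m$ or $n$. When $s=\frac14$, replace $\tau_2$ by $\tau_2/\log N$.*

For singular noise the result takes the following form.

**Corollary 1.** *Let $0\le\kappa<1$ and let $L$ be large. Over the noise laws satisfying*
$$L^{-1}h^\kappa\le\mathbb P(|\varepsilon-\varepsilon'|\le h)\le Lh^\kappa,\qquad 0<h\le1,$$
*the minimax rate is*
$$\max\Big\{N^{-\frac1{\gamma+\kappa/2}},\ (Nn)^{-\frac1{\gamma+\kappa}}\Big\}$$
*up to logarithmic factors, and the MEE algorithm attains it. The first term $\tau_1$ dominates if and only if $n^2\tau_1^\kappa\ge1$, or equivalently $m\le N^{\gamma/(\gamma+\kappa/2)}$.*

The last condition is a birthday threshold. Up to constants, it says that each machine expects at least one pair of errors within distance $\tau_1$ of each other.

**Remark 2.** The least squares rate is $N^{-1/(\gamma+2)}=N^{-\alpha/(2\alpha+d)}$. It corresponds to the rate of [3,7,8] for Sobolev smoothness $\alpha$, and it equals $\tau$ when $s=1$. For $s<1$, the rate $\tau$ is faster by a power of $N$ whenever $n$ grows like a power of $N$. For $s<\frac14$, this holds even with two examples per machine.

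**Remark 3.** For every $s<1$, Equation (2) gives
$$\tau=\tau_1\iff m\le N^{(\gamma+2a-b)/(\gamma+a)}.$$
If this exponent is positive, it is the sharp exponent for the number of machines that preserves the single-machine rate. Otherwise, every polynomial number of machines costs a polynomial factor. Since (6) allows $\rho_{\mathcal X}$ to be known, unlabeled data change neither conclusion.

The dependence of (6) on $n$ uses the freedom of the machines to have different noise laws. Our second theorem concerns identically distributed data, as in [3]. An *averaging estimator* has the form $\bar f=\frac1m\sum_{l=1}^m\tilde f_l$, where every machine computes $\tilde f_l$ by the same rule. The rule may use the local labeled sample, any amount of local unlabeled data, private randomness, and knowledge of $m,n,s,\rho_{\mathcal X}$.

**Theorem 2.** *Let $-\frac12\le s<1$, $L\ge L_0(s)$, and let $\rho_{\mathcal X}$ be uniform. Every averaging estimator satisfies*
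$$\sup_{g_\rho,\ P_1=\dots=P_m\in\mathcal P_s(L)}\big(\mathbb E\|\bar f-f_\rho\|_{L^2}^2\big)^{1/2}\ge c\max\Big\{\tau_1\,m^{\frac{2-a}{(\gamma+a)(\gamma+4-a)}},\ \tau_2\Big\},$$
*where $c>0$ does not depend on $m$ or $n$, and $\tau_2$ is replaced by $\tau_2/\log N$ when $s=\frac14$.*

**Remark 4.** For $s<1$ we have $a<2$ and $\theta>0$. At fixed $N$, both terms therefore exceed their values at $m=1$ by a positive power of $m$. Hence the lossless averaging found in [3] is special to the least squares rate.

## 3. Proof of Main Result

In Sections 3.1 and 3.2, implicit constants depend only on $\alpha,d,R,\Lambda,L$. Afterwards they may also depend on $s$.

### 3.1. Approximation Error

Fourier inversion gives the first formula below, and the second defines $A_P$:
$$V_P(h)=\frac1{2\pi}\int\mathcal G(h\omega)|\varphi_P(\omega)|^2d\omega,\qquad A_P(h)=\frac1{2\pi}\int(h\omega)^2\mathcal G(h\omega)|\varphi_P(\omega)|^2d\omega. \tag{7}$$
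The ratio $(\mathcal G(\omega)-\mathcal G(2\omega))/(\omega^2\mathcal G(\omega))$ is positive and continuous on $(0,1)$, with limits $18$ and $1$ at the endpoints. Also, $\mathcal G$ is nonincreasing on $[0,\infty)$. Hence
$$A_P(h)\asymp V_P(h)-V_P(2h),\qquad\text{and}\qquad A_P(h)/h^2\ \text{ is nonincreasing in }h. \tag{8}$$
We also need the implication
$$V_P(1)\gtrsim1\quad\Longrightarrow\quad A_P(h)\gtrsim1/h\quad\text{for all }h\ge1. \tag{9}$$
To see it, note that $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}G<\infty$, so some unit interval has $P$-mass $\gtrsim1$. Thus $V_P(h)\ge c/h$ for $h\ge1$. Splitting (7) at $|h\omega|=\eta$ gives $A_P(h)\ge\eta^2(V_P(h)-\eta/(\pi h))$, and we take $\eta=\pi c/2$.

**Lemma 1.** *If $P\in\mathcal P_s(L)$ and $N^{-1/\gamma}\le h\le C_0R$, then*
$$A_P(h)\asymp h^{2s},\qquad \|G_h*P\|_\infty\lesssim\ell\,h^{2s-a},\qquad V_P(h)\lesssim\ell\,h^{1+4s-b}.$$

**Proof.** For $h\ge1$, all three quantities are at most $G(0)$. The lower bound on $A_P$ then follows from (9), since $V_P(1)\ge1/L$.

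For $h<1$, the first claim follows from (1) and (8). For the other two, telescope over the $O(\ell)$ values $h'=h,2h,4h,\dots$ below $1$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$\|(G_{h'}-G_{2h'})*P\|_\infty\lesssim\Big(\frac{V_P(h')-V_P(2h')}{h'}\Big)^{1/2}\lesssim\max\{1,h^{s-1/2}\}=h^{2s-a}.$$
Similarly, $V_P(h')-V_P(2h')\lesssim\max\{1,h^{2s}\}=h^{1+4s-b}$. □

Write $|u|_\circ=\inf_{c\in\mathbb R}\|u-c\|_\infty$. Fix a round and condition on all batches used earlier, so that $u=g_\rho-g_t$ is deterministic. Put
$$\bar u=\int u\,d\rho_{\mathcal X},\qquad \Gamma_Q=J^d\int w_Qw_Q^\top d\rho_{\mathcal X},\qquad \beta_Q=\Gamma_Q^{-1}J^d\int(u-\bar u)w_Q\,d\rho_{\mathcal X}.$$
The eigenvalues of $\Gamma_Q$ lie in $[\Lambda^{-1},\Lambda]$, and $|w_Q|$ is bounded in terms of $\alpha$ and $d$. For a given batch, let $\bar A$ be the average of $A_P(h)$ over the noise laws of its groups.

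**Lemma 2.** *Suppose $|u|_\circ\le\eta\le h/C_0$. With $C_1$ depending only on $\alpha,d,\Lambda$,*
$$\Big\|u-\bar u-\sum_Qw_Q^\top\beta_Q\Big\|_\infty\le C_1RJ^{-\alpha},\qquad|\beta_Q|\le C_1\eta, \tag{10}$$
$$\big|\mathbb E\hat A/\bar A-1\big|\le2C_0^{-2},\qquad\big|\mathbb E\hat U_Q/\bar A-\Gamma_Q\beta_Q\big|\le C_1C_0^{-2}\eta. \tag{11}$$

**Proof.** Let $\Pi$ be the $L^2(\rho_{\mathcal X})$ projection onto the piecewise polynomials. The bounds on $\Gamma_Q$ and $w_Q$ show that $\Pi$ is bounded in the supremum norm, and they give the bound on $\beta_Q$. Since $\Pi$ fixes $g_t$ and constants, the function in (10) equals $g_\rho-\Pi g_\rho$. Taylor's theorem on each cube now proves (10).

For any $z\in\mathbb R$,
$$\mathbb EG_h(\varepsilon-\varepsilon'+z)=\frac1{2\pi}\int\mathcal G(h\omega)|\varphi_P(\omega)|^2\cos(\omega z)\,d\omega.$$
Differentiate in $z$, and use $|\omega|\le1/h$ on the support of the integrand. This gives
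$$\big|-h^2\mathbb EG_h'(\varepsilon-\varepsilon'+z)-A_P(h)z\big|\le A_P(h)\frac{|z|^3}{6h^2},$$
$$\big|-h^2\mathbb EG_h''(\varepsilon-\varepsilon'+z)-A_P(h)\big|\le A_P(h)\frac{z^2}{2h^2}.$$
Take $z=u(x)-u(x')$, so that $|z|\le2\eta$, and integrate over $x$ and $x'$. Since
$$\tfrac12\,\mathbb E\big[(u(x)-u(x'))(w_Q(x)-w_Q(x'))\big]=\int(u-\bar u)w_Q\,d\rho_{\mathcal X},$$
and $J^d\int|w_Q|\,d\rho_{\mathcal X}$ is bounded, we obtain (11). □

### 3.2. Sample Error

The sample error is governed by
$$I(h)=\min\{h^a,\ nh^b\}.$$
The same function will appear in the lower bound.

**Lemma 3.** *Let $N^{-1/\gamma}\le h\le C_0R$, let $F$ be $hG_h'$ or $h^2G_h''$, and let $W$ be a bounded function on $\mathcal X^2$. On an unused batch,*
$$\operatorname{Var}\big\langle W(x_i,x_j)F(e_i-e_j)\big\rangle\lesssim\frac{\ell^5h^{4s}}{N\,I(h)}\,\|W\|_{L^2}^2.$$

**Proof.** Let $\mu$ be a probability measure, and let $\Phi\in L^2(\mathbb R)$ be a real function with Fourier transform supported in $[-1/h,1/h]$. Every interval $E$ of length $h$ satisfies
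$$\mu(E)\le\frac{h\|G_h*\mu\|_\infty}{G(1)},\qquad \sup_E\Phi^2\le\frac2h\int_E\Phi^2+h\int_E(\Phi')^2.$$
Summing over a partition of $\mathbb R$ and using $\|\Phi'\|_2\le\|\Phi\|_2/h$ gives the Plancherel–Pólya type inequality
$$\int\Phi^2d\mu\lesssim\|G_h*\mu\|_\infty\|\Phi\|_2^2. \tag{12}$$

Consider one group, with noise law $P$. Let $v_{12}$ be the second moment of
$$W(x,x')\,F\big(\varepsilon-\varepsilon'+u(x)-u(x')\big).$$
Let $v_1$ and $v_2$ be the second moments of its conditional expectations given $(x,\varepsilon)$ and given $(x',\varepsilon')$. Pairs without a common example are independent. Hence the average over the $k^2$ pairs of the group has variance at most $(v_1+v_2)/k+v_{12}/k^2$.

The function $F$ is odd or even, and $\|F*P\|_2^2\le A_P(h)$ by (7). Apply Jensen's inequality to the input that is integrated out. Then apply (12) with $\mu=P$ to translates of $F*P$. By Lemma 1,
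$$v_1+v_2\lesssim\|G_h*P\|_\infty A_P(h)\|W\|_{L^2}^2\lesssim\ell\,h^{4s-a}\|W\|_{L^2}^2.$$
Next let $\mu$ be the law of $\varepsilon-\varepsilon'$. The Fourier transform of $G_h*\mu$ is nonnegative, so $\|G_h*\mu\|_\infty=V_P(h)$. Since $\|F\|_2^2\lesssim1/h$, inequality (12) gives
$$v_{12}\lesssim h^{-1}V_P(h)\|W\|_{L^2}^2\lesssim\ell\,h^{4s-b}\|W\|_{L^2}^2.$$
The $B$ groups of a batch are independent, so (3) completes the proof. □

**Proposition 1.** *Suppose that a descent run satisfies $C_0\delta_t\le h_t\le C_0R$ and*
$$N\,I(h_t)\,(\delta_t/h_t)^2\gtrsim\ell^6\delta^{-\gamma},\qquad 0\le t<T. \tag{13}$$
*Then, for large $N$, we have $|g_\rho-g_T|_\circ\le\delta$ with probability at least $1-N^{-2/\gamma}$.*

**Proof.** We show by induction that $|g_\rho-g_t|_\circ\le\delta_t$. This holds for $t=0$. Assume it for some $t<T$, and fix a cube and a batch of round $t$.

We have $J^d\lesssim\delta^{-\gamma}$ and $\bar A\asymp h_t^{2s}$. Lemma 3 and (13) show that $\hat A/\bar A$, and each coordinate of $\hat U_Q/(\bar A\delta_t)$, have variance $O(1/\ell)$. Condition (13) also implies $J^d\lesssim N/\ell^6$. So the entries of $\hat\Gamma_Q$ have variance $O(J^d/(Bk))=O(\ell^{-4})$.

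By (11) and Chebyshev's inequality, for large $N$ the following hold together with probability at least $3/4$:
$$|\hat A/\bar A-1|\le3C_0^{-2},\qquad|\hat U_Q/\bar A-\Gamma_Q\beta_Q|\le2C_1C_0^{-2}\delta_t,\qquad\|\hat\Gamma_Q-\Gamma_Q\|\le C_0^{-2}.$$
If $C_0^2\ge6\Lambda$, they imply
$$|\hat A^{-1}\hat\Gamma_Q^{-1}\hat U_Q-\beta_Q|\le C_2C_0^{-2}\delta_t.$$
By Hoeffding's inequality, more than half of the $r$ batches satisfy this bound, except with probability $e^{-r/8}$. In that case each coordinate of the median satisfies it too.

If this happens for every cube, then (4) and (10) give
$$\|g_\rho-g_{t+1}-\bar u\|_\infty\le C_1RC_0^{-\alpha}\delta+C_3C_0^{-2}\delta_t.$$
Here $C_2$ and $C_3$ depend only on $\alpha,d,\Lambda$, and $\delta<\delta_t$. We fix $C_0$ so large that the right side is at most $\delta_t/2$. The total probability of failure is at most $TJ^de^{-r/8}\le Ne^{-r/8}\le N^{-2/\gamma}$. □

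**Proof of Theorem 1(i).** In Step 1 we have $I(C_0R)\ge1$ and $N\delta^{\gamma+2}=N^{1/(\gamma+3)}$. So (13) holds, and the output has error at most $N^{-1/(\gamma+3)}=o(h^\circ)$.

In Step 2 we have $NI(h^\circ)\ge N(h^\circ)^5\ge N^{1/6}$. Lemmas 1–3 and the same median argument give $\mathrm{med}\,\hat A\asymp(h^\circ)^{2s}$. Hence $|\hat s-s|\lesssim1/\ell$, outside an event of probability at most $2N^{-2/\gamma}$.

The functions $a,b,\theta$ are Lipschitz in $s$. Consequently the accuracy in Step 3 satisfies $\delta\asymp\tau\ell^{6/(\gamma+a)}$, and
$$\hat I(h):=\min\{h^{\hat a},nh^{\hat b}\}\asymp I(h)\qquad\text{for }N^{-1/\gamma}\le h\le C_0R.$$
It is therefore enough to verify (13) with $\hat I$ in place of $I$. We drop the hats, and put $\mathcal J(z)=\min\{z^a,n^\theta z^{b\wedge2}\}$. We claim that
$$I(h_t)(\delta_t/h_t)^2\ge C_0^{-2}\mathcal J(\delta_t).$$
There are three cases.

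- If $s\le\frac14$, then $h_t=C_0\delta_t$, and $I=\mathcal J$ is nondecreasing.
- If $s>\frac14$ and $h_t=C_0\delta_t\ge h_*$, then $I(h_t)=h_t^a\ge\delta_t^a$.
- If $s>\frac14$ and $h_t=h_*$, the left side equals $\delta_t^2h_*^{a-2}=n^\theta\delta_t^2$.

This proves the claim. By (2), $N\tau^\gamma\mathcal J(\tau)=1$. Since $\mathcal J(z)/z^a$ is nondecreasing, we get $N\mathcal J(\delta_t)\ge N\mathcal J(\delta)\ge\ell^6\delta^{-\gamma}$, which gives (13).

Thus $\|\hat f-f_\rho\|_\infty\le2\delta$ outside an event of probability at most $3N^{-2/\gamma}$. On that event the error is at most $4R$. Since $\tau\ge N^{-1/\gamma}$, inequality (5) follows. □

### 3.3. Lower Bound

The idea is that an example is no more informative than it would be if its noise density were the Bayes prediction formed from the other examples on the same machine. We derive this from the following case of Enflo's cube inequality [20].

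**Lemma 4.** *Let $q$ be a density on $\mathbb R^n$, let $v_1,\dots,v_n\in\mathbb R^n$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Then*
$$\mathbb E\,\mathcal H_{\sum_i\xi_iv_i}(q)\le\sum_i\mathcal H_{v_i}(q).$$

**Proof.** Plancherel's theorem applied to $\sqrt q$ gives a probability measure $\mu$ such that $\mathcal H_v(q)=2\int(1-\cos(\omega\cdot v))\,d\mu(\omega)$ for all $v$. We have $\mathbb E\cos(\sum_i\xi_i\,\omega\cdot v_i)=\prod_i\cos(\omega\cdot v_i)$. Finally, $1-\prod_ic_i\le\sum_i(1-c_i)$ for $c_i\in[-1,1]$. □

From now on, $\rho_{\mathcal X}$ is uniform. Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, that satisfies $|\chi|\le1$ and is odd under the reflection $x_1\mapsto1-x_1$. Let $\mathcal Q$ be a family of at least $2^{-d}J^d$ cubes from the grid of side $1/J$, and let $\chi_Q$ be $\chi$ rescaled to $Q$. For $\sigma\in\{\pm1\}^{\mathcal Q}$, put
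$$g_\sigma=\lambda\sum_{Q\in\mathcal Q}\sigma_Q\chi_Q,\qquad\lambda=c_1J^{-\alpha}.$$
For a small constant $c_1\le\frac12$, these functions lie in the Hölder ball of radius $R/2$.

Let $(P,\zeta)$ be a random pair, where $P$ has a density and $\zeta$ is a function that is constant on each $Q\in\mathcal Q$. Consider the following experiment. The vector $\sigma$ is uniform. Each machine draws its own independent copy of $(P,\zeta)$ and observes $n$ examples
$$y=g_\sigma(x)+\zeta(x)+\varepsilon,\qquad\varepsilon\sim P.$$
Let $\hat p_x$ be the conditional density of $\zeta(x)+\varepsilon_1$ given $(x_i,\zeta(x_i)+\varepsilon_i)_{i=2}^n$. Let $\Pi_{\mathcal Q}$ be the orthogonal projection onto the span of the functions $f_{\chi_Q}$.

**Proposition 2.** *Suppose that*
$$NJ^{-d}\sup_{x\in\bigcup\mathcal Q,\ |v|\le2\lambda}\mathbb E\,\mathcal H_v(\hat p_x)\le\tfrac14. \tag{14}$$
*Then every estimator in this experiment satisfies $\mathbb E\|\Pi_{\mathcal Q}\tilde f-f_{g_\sigma}\|_{L^2}^2\gtrsim\lambda^2$.*

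**Proof.** Let $\sigma$ and $\sigma'$ differ only at $Q$, and consider one machine. Given its inputs, let $q$ be the joint density of $(\zeta(x_i)+\varepsilon_i)_{i\le n}$. The two conditional laws of its responses differ by a translation with coordinates $2\lambda\chi_Q(x_i)$, up to a common sign.

Reflect each input lying in $Q$ independently with probability $\frac12$. This preserves the law of the inputs and leaves $q$ unchanged. It also gives independent signs to the coordinates of the translation. By Lemma 4, we may therefore translate one coordinate at a time.

When only coordinate $i$ is translated, the other coordinates keep their marginal law. The squared Hellinger distance is then the expected squared Hellinger distance between the conditional density of coordinate $i$ and its translate. The translation vanishes unless $x_i\in Q$, which has probability $J^{-d}$. Hence the two laws of the machine's data satisfy
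$$H^2\le nJ^{-d}\sup_{x\in Q,\ |v|\le2\lambda}\mathbb E\,\mathcal H_v(\hat p_x).$$

The machines are independent given $\sigma$. By (14), the two laws of all the data have $H^2\le\frac14$, and so total variation distance at most $\frac12$.

We finish with Assouad's argument [21]. Every guess of $\sigma_Q$ is wrong with probability at least $\frac14$. The functions $f_{\chi_Q}$ are orthogonal, with squared norm $2J^{-d}\|\chi\|_2^2$. Guessing $\sigma_Q$ by the sign of the corresponding coefficient of $\tilde f$ shows that the risk is at least $\frac12|\mathcal Q|J^{-d}\|\chi\|_2^2\lambda^2$. □

The Hellinger bound in this proof is preserved under weak limits. We may therefore use Proposition 2 with zero noise, provided that (14) holds for all centered Gaussian laws of small variance.

The next lemma supplies the hard noise laws. It is proved in Appendix A.

**Lemma 5.** *Let $-\frac12<s<1$ and $L\ge L_0(s)$.*

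*(i) The class $\mathcal P_s(L)$ contains a density $p$ with $\mathcal H_v(p)\lesssim|v|^a$ for $|v|\le1$.*

*(ii) For every $n$, there is a prior on densities in $\mathcal P_s(L)$ whose posterior mean $\hat p$, given $n-1$ observations, satisfies*
$$\mathbb E\,\mathcal H_v(\hat p)\lesssim n^\theta|v|^{b\wedge2},\qquad |v|\le1.$$
*When $s=\frac14$, the right side is multiplied by $\log^2(e/|v|)$.*

Part (i) extends to the endpoints. For $s=1$, take the standard Gaussian density. For $s=-\frac12$, take zero noise: here $a=0$, and the Gaussian approximations satisfy $\mathcal H_v\le2$.

**Proof of Theorem 1(ii).** Apply Proposition 2 with $\zeta=0$ and all the cubes, noting that $J^{-d}\asymp\lambda^\gamma$.

With the fixed law of Lemma 5(i), condition (14) holds when $N\lambda^{\gamma+a}$ is below a small constant. We may thus choose $J$ so that $\lambda\asymp\tau_1$.

With the prior of Lemma 5(ii), condition (14) holds when $Nn^\theta\lambda^{\gamma+(b\wedge2)}$ is below a small constant, which allows $\lambda\asymp\tau_2$. For $s=\frac14$, the choice $\lambda\asymp\tau_2/\ell$ absorbs the extra logarithm, since $\gamma+2\ge2$.

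At $s=-\frac12$ and $s=1$ we have $\tau_2\le\tau_1$, so the first bound suffices. The maximal risk dominates the Bayes risk, and (6) follows. □

**Proof of Corollary 1.** Put $s=(\kappa-1)/2$ and $p_j=P([jh,(j+1)h))$. The decay of $G$ and the Cauchy–Schwarz inequality give
$$hV_P(h)\lesssim\sum_jp_j^2\le\mathbb P(|\varepsilon-\varepsilon'|\le h)\le hV_P(h)/G(1).$$
So the hypothesis is equivalent to $V_P(h)\asymp h^{2s}$ on $(0,1]$. Since $s<0$, this follows from (1) by summation.

Conversely, suppose $V_P(h)\asymp h^{2s}$. The upper bound in (1) is immediate. For a fixed large $j$ and all $h\le2^{-j}$, (8) gives
$$h^{2s}\lesssim V_P(h)-V_P(2^jh)\lesssim4^jA_P(h).$$
For $2^{-j}<h\le1$, use (8) and (9). Thus (1) holds, with a different constant. Now apply Theorem 1 with $a=\kappa/2$, $b=\kappa$ and $\theta=1$. Comparing the two terms gives the threshold. □

### 3.4. Error of Averaging

The following lemma, proved in Appendix B, shows that an unknown shift hides the fine structure of the noise.

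**Lemma 6.** *Let $p$ be a density with $\mathcal H_v(p)\lesssim|v|^a$ for $|v|\le1$. Let $0<\lambda'\le\frac12$, and let $\Theta$ have density $\cos^2(\pi z/(2\lambda'))/\lambda'$ on $[-\lambda',\lambda']$. Let $D$ be an observation whose conditional laws, given any two values of $\Theta$, are at squared Hellinger distance at most $\eta$. Then $\hat p(y)=\mathbb E[p(y-\Theta)\mid D]$ satisfies*
$$\mathbb E\,\mathcal H_v(\hat p)\lesssim v^2(\lambda')^{a-2}+\eta|v|^a,\qquad|v|\le1.$$

**Proof of Theorem 2.** Let $\mathcal R^2$ be the maximal mean squared error of $\bar f$ for identically distributed data. We may assume that it is finite. For every admissible pair $(g,P)$, the bias and variance of the local rule satisfy
$$\|\mathrm{bias}(g,P)\|_{L^2}^2+\mathrm{var}(g,P)/m\le\mathcal R^2.$$
Now run the same rule when machine $l$ has its own admissible pair $(g^{(l)},P_l)$. By independence and convexity of the squared norm,
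$$\mathbb E\Big\|\bar f-\frac1m\sum_lf_{g^{(l)}}\Big\|_{L^2}^2\le\frac1m\sum_l\Big(\|\mathrm{bias}(g^{(l)},P_l)\|_{L^2}^2+\frac{\mathrm{var}(g^{(l)},P_l)}m\Big)\le\mathcal R^2.$$
Take $g^{(l)}=g_\sigma+\zeta_l$. Since $\zeta_l$ is constant on each $Q\in\mathcal Q$ and $\int\chi_Q=0$, we have $\Pi_{\mathcal Q}f_{\zeta_l}=0$. Hence Proposition 2 gives $\mathcal R\gtrsim\lambda$ whenever (14) holds and the pairs are admissible. With $\zeta=0$, the proof of Theorem 1(ii) gives the term $\tau_2$.

For the other term, fix the noise law of Lemma 5(i), and put $K=m^{1/(\gamma+4-a)}$. Take a coarse grid of side $1/J'$, and let $J/J'$ be the smallest multiple of $4$ that is at least $K^{1/\alpha}$. Then $\lambda':=c_1(J')^{-\alpha}\asymp K\lambda$.

On each coarse cube, let $\zeta$ be an independent copy of $\Theta$ times a rescaled smooth cutoff. The cutoff takes values in $[0,1]$, vanishes near the boundary, and equals $1$ on the concentric cube of half the side. For small $c_1$, the function $\zeta$ lies in the Hölder ball of radius $R/2$. Let $\mathcal Q$ consist of the fine cubes inside these concentric cubes.

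Changing the coefficient of one coarse cube shifts only the responses in that cube, and by at most $2\lambda'$. By subadditivity and convexity of $H^2$, Lemma 6 applies to $\hat p_x$ with $\eta\lesssim n(\lambda')^{\gamma+a}$. With $z=N\lambda^{\gamma+a}$, the left side of (14) is therefore at most a constant times
$$zK^{a-2}+z^2K^{\gamma+a}/m=zK^{a-2}+(zK^{a-2})^2.$$
So (14) holds when $z$ is a small multiple of $K^{2-a}$. This requires $(\lambda')^{\gamma+a}$ to be a small multiple of $K^{\gamma+2}/N$. An integer $J'$ achieves this up to constants, because $K^{\gamma+2}\le m\le N$. We obtain
$$\mathcal R\gtrsim\lambda\asymp(K^{2-a}/N)^{1/(\gamma+a)},$$
which is the first term of the theorem. □

## 4. Examples and Conclusions

Table 2 evaluates (2) for Lipschitz functions on $[0,1]$. This class contains the test function used in [3].

**Table 2.** The exponent $\nu$ in the minimax rate $N^{-\nu}$ for $d=\alpha=1$. The least squares exponent is $1/3$.

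| A member of the noise class | $s$ | $m=1$ | $m=\sqrt N$ | $m=N/2$ |
|---|---|---|---|---|
| any law with an atom | $-1/2$ | $1$ | $1$ | $1$ |
| middle-thirds Cantor law | $\approx-0.185$ | $\approx0.760$ | $\approx0.760$ | $\approx0.613$ |
| chi-squared, one degree of freedom | $0$ | $2/3$ | $2/3$ | $1/2$ |
| uniform or exponential | $1/2$ | $1/2$ | $5/12$ | $1/3$ |
| Gaussian or Cauchy | $1$ | $1/3$ | $1/3$ | $1/3$ |

We have shown that the Rényi entropy of the noise, together with the sample sizes, determines the minimax rate of distributed regression over a Hölder ball, and that MEE attains this rate. The gain over least squares comes from near coincidences between errors. Unlabeled inputs cannot supply these coincidences, and one-shot averaging cannot make full use of them.

The results have several limits. Optimality holds up to logarithms and in the minimax sense, so a particular law in a class may admit a faster specialized method. We assume that the noise is independent of the input and that its entropy follows the power law (1). The exponent of $m$ in Theorem 2 is not claimed to be sharp. The paper is theoretical and reports no simulations.

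## Appendix A. Proof of Lemma 5

**Construction.** Let $p_0$ be the standard Gaussian density. Let $\psi\ne0$ be smooth and compactly supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $h_j=q^j$ for $j\ge1$, where $1/q$ is a large integer depending on $s$. At each level $j$ we use one of two functions:
$$\text{spike:}\quad f_j(y)=h_j^{s-1/2}p_0\Big(\frac{y-Z_j}{h_j}\Big),\qquad\quad\text{comb:}\quad f_j(y)=h_j^s\sum_{i=0}^{1/h_j-1}\xi_{ji}\,\psi\Big(\frac y{h_j}-i\Big).$$
Combs are allowed only when $s>0$. The types are deterministic and are chosen below. The $Z_j$ are standard Gaussian, the $\xi_{ji}$ are uniform signs, and all of them are independent. Random combs are a classical device in lower bounds for quadratic functionals, where an elbow at smoothness $\frac14$ also occurs [22].

A spike has mass $\mu_j=h_j^{s+1/2}$. Define
$$p=\tfrac12p_c+\Big(\tfrac12-\sum_{\text{spikes}}\mu_j\Big)p_0+\sum_{\text{spikes}}f_j,\qquad p_c=p_0+2\sum_{\text{combs}}f_j. \tag{A1}$$
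For small $q$, we have $\sum_j\mu_j\le\frac12$ and $p_c\ge p_0/2$. So $p$ is a mixture of densities with deterministic weights, and $p\ge p_0/4$.

**Membership in the class.** For an integrable function $f$, define the seminorm $[f]_h$ by letting $[f]_h^2$ be the second integral in (7), with the Fourier transform of $f$ in place of $\varphi_P$. Since $1-6\omega^2\le\mathcal G(\omega)\le\mathbf 1_{\{|\omega|\le1\}}$,
$$h^2\|f'\|_2^2-6h^4\|f''\|_2^2\le[f]_h^2\le\min\big\{h^2\|f'\|_2^2,\ \|f\|_2^2,\ h^{-1}\|f\|_1^2\big\}. \tag{A2}$$
For $i=0,1,2$, the norm $\|f_j^{(i)}\|_2$ equals $h_j^{s-i}\|p_0^{(i)}\|_2$ for a spike and $h_j^{s-i}\|\psi^{(i)}\|_2$ for a comb.

When $h\le h_j$, use the first upper bound in (A2). When $h>h_j$, use the second for combs and the third for spikes. This gives
$$[f_j]_h\le Ch^s\min\{h/h_j,\ h_j/h\}^\vartheta,$$
where $C$ and $\vartheta>0$ do not depend on $q$. Also $[p_0]_h\le Ch$. Summing, we get $[p]_h\lesssim h^s$ for $h\le1$.

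For a small constant $c_2$ independent of $q$, the lower bound in (A2) gives $[f_j]_h\ge ch^s$ at $h=c_2h_j$. At this bandwidth, all the other terms together contribute at most $C'q^\vartheta h^s$, where $C'$ does not depend on $q\le\frac12$. For small $q$, it follows that $A_p(c_2h_j)\gtrsim h_j^{2s}$ for every $j$.

Moreover, $p\ge p_0/4$ and (9) give $A_p(1)\gtrsim1$. The monotonicity in (8) extends the lower bound to all $h\le1$. Thus every realization belongs to $\mathcal P_s(L_0)$, where $L_0$ depends only on $s$ and not on the types.

**The posterior mean.** Let $\mathcal F$ be generated by the $n-1$ observations and their component labels in (A1). The functional $\mathcal H_v$ is convex and positively homogeneous. By Jensen's inequality, it suffices to bound $\mathbb E\,\mathcal H_v(\mathbb E[p\mid\mathcal F])$, and we may add the contributions of the components. The component $p_0$ contributes $O(v^2)$.

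Consider a spike. Its posterior mean is $\mu_j$ times a mixture of Gaussians of variance $h_j^2$. Its contribution is therefore always $\lesssim\mu_j\min\{1,v^2/h_j^2\}$. Its label occurs among the observations with probability at most $\min\{1,n\mu_j\}$. If the label does not occur, the posterior mean is $\mu_j$ times the centered Gaussian density of variance $1+h_j^2$. Hence the expected contribution is at most a constant times
$$\mu_jv^2+I_j\min\{1,v^2/h_j^2\},\qquad I_j=\min\{h_j^{s+1/2},\ nh_j^{1+2s}\}. \tag{A3}$$

Now consider a comb, and put $\tilde\xi_{ji}=\mathbb E[\xi_{ji}\mid\mathcal F]$. Revealing all the other parameters can only increase $\mathbb E\tilde\xi_{ji}^2$. Given these parameters and the labels, let $p_\pm$ be the joint densities of the observations from $p_c$ when $\xi_{ji}=\pm1$. The second moment of the posterior mean of this sign is
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\lesssim nh_j^{1+2s}.$$
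The last step uses subadditivity over the observations and the lower bound on $p_c$ in $[0,1]$. Thus $\mathbb E\tilde\xi_{ji}^2\lesssim\min\{1,nh_j^{1+2s}\}$.

Put $\tilde f_j=\mathbb E[f_j\mid\mathcal F]$. The terms of a comb have disjoint supports, and $\|f-f(\cdot-v)\|_2\le\min\{2\|f\|_2,|v|\|f'\|_2\}$. Therefore
$$\mathbb E\|\tilde f_j-\tilde f_j(\cdot-v)\|_2^2\lesssim I_j\min\{1,v^2/h_j^2\},\qquad I_j=\min\{h_j^{2s},\ nh_j^{1+4s}\}. \tag{A4}$$
The combs are supported in $[0,1]$, and $\mathbb E[p_c\mid\mathcal F]\ge p_0/2$. For $|v|\le1$, this gives
$$\mathcal H_v(\mathbb E[p_c\mid\mathcal F])\lesssim v^2+\Big\|\sum_{\text{combs}}\big(\tilde f_j-\tilde f_j(\cdot-v)\big)\Big\|_2^2.$$
Combining (A3), (A4) and Minkowski's inequality, we obtain
$$\mathbb E\,\mathcal H_v(\hat p)\lesssim v^2+\Sigma^2,\qquad\Sigma=\sum_j\sqrt{I_j}\,\min\{1,|v|/h_j\}. \tag{A5}$$

**Choice of types.** At each level, choose the allowed type with the smaller $I_j$. Then $I_j=\min\{h_j^a,nh_j^b\}=I(h_j)$, and $0<a<2$.

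- If $b<2$, summing geometric series on both sides of $h_j=|v|$ gives $\Sigma\lesssim\sqrt n\,|v|^{b/2}$.
- If $b=2$, the same computation gives $\Sigma\lesssim\sqrt n\,|v|\log(e/|v|)$.
- If $b>2$, summing on both sides of $h_*=n^{-1/(b-a)}$ gives
$$\Sigma\le|v|\sum_j\frac{\sqrt{I(h_j)}}{h_j}\lesssim|v|\,h_*^{a/2-1}=|v|\,n^{\theta/2}.$$

This proves (ii).

For (i), use only spikes if $s<\frac12$ and only combs otherwise, and fix any realization. The same estimates, without conditional expectations, give (A5) for $p$ itself with $I_j=h_j^a$. Then $\Sigma\lesssim|v|^{a/2}$. □

## Appendix B. Proof of Lemma 6

We use a contraction inequality related to [23]. For any law of $\Theta$ and any bounded function $\varrho$,
$$\operatorname{Var}\big(\mathbb E[\varrho(\Theta)\mid D]\big)\le\eta\operatorname{Var}\varrho(\Theta). \tag{A6}$$
Here is a proof. For a two-point law with weights $c,1-c$ and conditional densities $q_0,q_1$ of $D$, the ratio of the two variances is
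$$c(1-c)\int\frac{(q_0-q_1)^2}{cq_0+(1-c)q_1}\le H^2(q_0,q_1),$$
because $c(1-c)(\sqrt{q_0}+\sqrt{q_1})^2\le cq_0+(1-c)q_1$. A general law is a mixture of laws on at most two points, all giving $\varrho$ the same mean. Revealing the mixture component can only increase the left side of (A6), and the inequality follows.

Put $\Delta_v(p)=\int(p-p(\cdot-v))^2/(p+p(\cdot-v))$, so that $\mathcal H_v\le\Delta_v\le2\mathcal H_v$. Fix $y$, and let
$$S_\pm=p(y-\Theta)\pm p(y-v-\Theta).$$
Apply (A6) to $\varrho=S_-/S_+$, with the law of $\Theta$ reweighted by $S_+/\mathbb ES_+$. With the convention $0/0=0$, this gives
$$\mathbb E\,\frac{(\mathbb E[S_-\mid D])^2}{\mathbb E[S_+\mid D]}\le\frac{(\mathbb ES_-)^2}{\mathbb ES_+}+\eta\,\mathbb E\frac{S_-^2}{S_+}.$$
Integrating over $y$, and writing $\bar p(y)=\mathbb E\,p(y-\Theta)$, we get
$$\mathbb E\,\Delta_v(\hat p)\le\Delta_v(\bar p)+\eta\,\Delta_v(p). \tag{A7}$$

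It remains to bound $\Delta_v(\bar p)$. Let $\phi$ be the logarithmic derivative of the density of $\Theta$. Then $\mathbb E\phi(\Theta)=0$ and $\mathbb E\phi(\Theta)^2=\pi^2/(\lambda')^2$. With an independent copy $\Theta'$,
$$\bar p'(y)=\tfrac12\,\mathbb E\big[(p(y-\Theta)-p(y-\Theta'))(\phi(\Theta)-\phi(\Theta'))\big].$$
Factor the difference of densities as the sum times the difference of their square roots. The Cauchy–Schwarz inequality then gives
$$\int\frac{(\bar p')^2}{\bar p}\le\mathbb E\big[\mathcal H_{\Theta-\Theta'}(p)\,(\phi(\Theta)-\phi(\Theta'))^2\big]\lesssim(\lambda')^{a-2}.$$
Since $\mathcal H_v(\bar p)\le\frac{v^2}4\int(\bar p')^2/\bar p$, the lemma follows from (A7). □
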